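# Nearly Tight Low-Noise Bounds for Combinatorial Bandits with Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner plays $k$-subsets of $n$ arms and sees noisy values of an unknown reward, which increases whenever an arm is swapped for a better one. Wagde and Saha bound the cost of finding the top $k$ arms by the cost of averaging out the noise. We show that there is a second cost, which does not vanish with the noise.

Let mean rewards lie in $[0,1]$, and let $\Delta$ be a known lower bound on the average gain of the $k$-th arm over the next one. Suppose that $n$ is large, $2\le k\le n/2$, and $(k/n)^{k/15}\le\Delta\le c\min\{1,\sqrt n/k\}$ for a small constant $c$. For noise level $0<\sigma\le\Delta/n^2$, the minimax sample complexity is

$$\min\Big\{n,\frac{n}{k\Delta^2}\Big\}+\frac1\Delta\min\Big\{\frac nk,\frac{n^{3/2}}{k^2}\Big\},$$

up to powers of $\log(n/\Delta)$. The lower bound holds at every positive noise level. It shows that no algorithm attains the earlier guarantee when the scale of the reward is unrestricted. For all $\sigma\le1$, adding the second term and $n^6$ to the worst-case form of that guarantee makes it attainable, again up to logarithms.

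## 1. Introduction

**Problem Motivation** In the `MonCMAB` problem of Wagde and Saha [14], only the order of the arms constrains the reward. Two arms are compared by completing each with the same random *context* of $k-1$ other arms. The mean difference is their relative strength. Running the selection algorithm of Ren et al. [12] on these comparisons gives a stated bound of $\tilde O(\sum_i\Delta_i^{-2})$ at unit noise [14, Theorem 5], where $\Delta_i$ is the distance of arm $i$ from the top-$k$ boundary.

**Limitations of Pairwise Comparisons** A relative strength of $\Delta$ can come from a gain of $\Delta$ in every context. It can also come from a gain of $1$ in a $\Delta$ fraction of contexts, as happens with thresholds and order statistics. The learner must then search for an informative context, however small the noise is. A separate search for each arm suggests a cost of $n/\Delta$. We determine how much of this cost can be shared.

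**Related Work** CSAR [11] requires additive rewards, and DART [1] requires a bi-Lipschitz condition. In both cases every context is informative. We know of no earlier characterization of the search cost under monotonicity alone.

Cohen et al. [5] study duels between teams under a similar ordering assumption. From them we take the ideas of a witness for a comparison, of moving it to other pairs, and of growing it into a cut. Ron et al. [13] show that monotone paths find influential edges of a Boolean function faster by a square-root factor, and their lower bound hides influence behind a threshold. We adapt both ideas to an unknown order.

Resampling unresolved variables and searching the resulting path is standard in property testing [3, 6]. There, one success exposes one variable. Our main technical step shows that polylogarithmically many successes suffice for a whole matching of arms. It combines the spectral form of the Shapley value [9], sampling in the manner of Clarkson [4], and sample compression [7]. Our large-gap bounds use sample reuse [15] and the adaptive-sensing argument of [2]. See [8, 10] for the standard Fourier and concentration tools.

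**Our Contributions**

- Section 3 proves the lower bound in the abstract, for the stated gaps and every positive noise level.
- Sections 4 and 5 match it up to logarithms when $\sigma\le\Delta/n^2$. The coefficient of $1/\Delta$ changes form at $k=\sqrt n$.
- Section 5 attains the same coefficient for all $\sigma\le1$, at an additional cost of $\tilde O(n\sigma^2/\Delta^2+n^6)$.

## 2. Problem Formulation

There are $n\ge2k$ arms in an unknown strict order. In the analysis we label them $1\succ\dots\succ n$. Arms $1,\dots,k$ are *top* and the others are *bottom*. A pair *straddles* if it has one arm of each kind. Write $S^{uv}$ for the image of a set $S$ under the transposition $(u\,v)$.

**Assumption 1 (Monotonicity)** *The reward $F$ maps $k$-sets to $[0,1]$. If $u\succ v$, $u\in S$ and $v\notin S$, then $F(S)>F(S^{uv})$.*

**Assumption 2 (Noise)** *Playing $S$ returns $F(S)$ plus fresh, centered, $\sigma$-sub-Gaussian noise, whose law depends at most on $S$.*

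The model of [14] has unit noise and no bound on $F$. An instance of it with range $R$ becomes ours with $\sigma=1/R$.

The *jump* of $(u,v)$ is $F(S)-F(S^{uv})$, for $S$ uniform among the sets that contain $u$ and not $v$. Its mean is the relative strength $\Delta(u,v)$. Let $G$ denote the jump of $(k,k+1)$.

**Problem Objective:** Given $n,k,\Delta,\sigma$, return the top arms with probability at least $2/3$ on every instance with $\Delta(k,k+1)\ge\Delta$. Let $Q$ be the smallest budget of plays that permits this. A majority vote gives error $\delta$ at a further factor of $O(\log(1/\delta))$. The notation $\tilde O$ hides powers of $\log(n/\Delta)$.

## 3. Connecting Rare Contexts to Lower Bounds

### 3.1. Preliminaries

Put

$$\Gamma=\min\Big\{1,\frac{\sqrt n}k\Big\},\qquad \varphi=\frac{n\Gamma}k,\qquad p=\frac{k(n-k)}{n(n-1)}\in\Big[\frac k{2n},\frac kn\Big].$$

Here $p$ is the probability that a uniform $k$-set contains one given arm and omits another. A set *splits* a pair if it contains exactly one of its arms.

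**Lemma 1 (Transfer)** *Let $a\succeq u\succ v\succeq b$ and $\pi=(a\,u)(b\,v)$. If $u\in S$ and $v\notin S$, then*

$$F(\pi S)\ge F(S),\qquad F((\pi S)^{ab})\le F(S^{uv}).$$

*The jump of a top arm over a bottom arm stochastically dominates $G$. Also, $\Delta(k,k+1)\le\Gamma$.*

The proof is in Appendix A.1.

### 3.2. Bounding the Cost of Finding an Informative Context

**Theorem 2 (Lower Bound)** *There is a constant $c>0$ such that, for all large $n$, $2\le k\le n/2$, $(k/n)^{k/15}\le\Delta\le c\Gamma$ and $\sigma>0$,*

$$Q=\Omega\Big(\frac\varphi\Delta+\frac{\min\{n,\ n/(k\Delta^2)\}}{\log n}\Big).$$

**Proof Sketch:** Reveal $k-1$ top arms, and let the reward be a threshold in the number of them played. The threshold level has probability $\Omega(\Gamma)$. On that level, reward the last top arm only in a hidden $O(\Delta/\Gamma)$ fraction of contexts. A play contains that arm with probability $O(k/n)$, so it is informative with probability $O(\Delta/\varphi)$. The second term comes from hiding the arm among others with random weights. Appendix A.2 gives the full proof.

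## 4. Algorithm

The algorithm has four parts, specified in Appendices A.3 to A.6.

**Algorithm 1, Split,** starts from one context that distinguishes two arms. It produces an approximate cut of all active arms in $\tilde O(n)$ plays.

**Algorithm 2, Purge,** tests a whole matching at once, by swapping a random subset of its unresolved pairs. When the outcome changes, it looks for the responsible swaps and calls Split. It can also use a *ladder* of pairs whose order is known. Binary search along the ladder moves a random context to a place where the reward crosses a threshold. This gains the factor $k/\sqrt n$ for large $k$.

**Algorithm 3, Refine,** purges logarithmically many random matchings.

**Algorithm 4, Select,** builds a ladder if one is needed, and then calls Refine to classify three quarters of the active arms at a time. The ladder is affordable because many unresolved straddling pairs together give the same square-root gain.

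## 5. Theoretical Analysis

### 5.1. Sample Complexity of Select

**Theorem 3 (Low Noise)** *For $k\le n/2$, $0<\Delta\le\Gamma$ and $0<\sigma\le\Delta/n^2$,*

$$Q=\tilde O\Big(\frac\varphi\Delta+\min\Big\{n,\frac n{k\Delta^2}\Big\}\Big).$$

**Theorem 4 (General Noise)** *For $k\le n/2$, $0<\Delta\le\Gamma$ and $0<\sigma\le1$,*

$$Q=\tilde O\Big(\frac{n\sigma^2}{\Delta^2}+\frac\varphi\Delta+n^6\Big).$$

The proofs are in Appendices A.6 and A.7.

**Remark 5** These results bear on [14] in three ways.

- *Its guarantee needs a restriction on scale.* Take $k=n/2$ and $\sigma=\Delta=2^{-n/30}$, and rescale to unit noise. Every gap is then at least $1$, so [14, Theorem 5] and Markov's inequality would give $Q=O(n\log n)$. Theorem 2 gives $Q=2^{\Omega(n)}$. The sub-Gaussian estimate in [14, Appendix A.3] omits the randomness of the context. It is valid, up to constants, if every swap changes $F$ by $O(\sigma)$.
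- *The missing term is linear in the range.* With unit noise, range $R\ge1$ and gap $\gamma$, Theorem 4 reads $\tilde O(n/\gamma^2+\varphi R/\gamma+n^6)$. The middle term is necessary whenever $\gamma/R$ lies in the interval of Theorem 2.
- *Selection can cost less than one isolated comparison.* For $k=n/2$, Theorem 3 gives $\tilde O(n+1/(\sqrt n\Delta))$. On our first hard instance, uniform contexts take $\Omega(1/\Delta)$ draws to distinguish arms $k$ and $k+1$ even once.

## 6. Conclusion

At low noise, and for the gaps in Theorem 2, the minimax complexity of `MonCMAB` is now determined up to logarithms. For small gaps it is governed by the search for contexts, which costs $\min\{n/k,\ n^{3/2}/k^2\}/\Delta$.

**Future Work:** Theorem 4 is shown to be tight only when its middle term dominates, and we do not claim that its other terms are optimal. It would also be useful to reduce the logarithmic factors and to dispense with prior knowledge of $\Delta$.

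## Appendix A. Supplementary Material

| Result | Plays, up to logarithms | Conditions |
|---|---|---|
| SEEKS-IC [14], worst case | $n+n\sigma^2/\Delta^2$ | swaps of size $O(\sigma)$ |
| Theorem 2, lower bound | $\varphi/\Delta+\min\{n,n/(k\Delta^2)\}$ | $\sigma>0$, stated gaps |
| Theorem 3, upper bound | $\varphi/\Delta+\min\{n,n/(k\Delta^2)\}$ | $\sigma\le\Delta/n^2$ |
| Theorem 4, upper bound | $n\sigma^2/\Delta^2+\varphi/\Delta+n^6$ | $\sigma\le1$ |

### A.1. Proof of Lemma 1

Each transposition either fixes $S$ or replaces one of its arms by a better one. Each either fixes $S^{uv}$ or replaces one of its arms by a worse one. Since $\pi(S^{uv})=(\pi S)^{ab}$, both inequalities follow. Taking $(u,v)=(k,k+1)$ gives the domination.

For $t$ disjoint straddling pairs $(a_i,b_i)$, with $a_i$ top, define

$$X(S)=\sum_{i=1}^t\big(\mathbf 1[a_i\in S]-\mathbf 1[b_i\in S]\big).\tag{1}$$

Let $S$ be uniform. Given which pairs it splits, the nonzero terms are independent fair signs. Hence $\mathbb EX=0$ and $\mathbb EX^2=2tp$, while

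$$\mathbb E[FX]=p\sum_i\Delta(a_i,b_i)\ge tp\,\Delta(k,k+1).\tag{2}$$

Take $t=k$ and apply Cauchy–Schwarz to $\mathbb E[(F-\frac12)X]$. This gives $\Delta(k,k+1)\le(2kp)^{-1/2}\le\sqrt n/k$. The bound $\Delta(k,k+1)\le1$ is immediate. ∎

### A.2. Proof of Theorem 2

It suffices to use weakly monotone rewards with gap at least $2\Delta$, and to reveal their exact values. Indeed, mix such a reward with weight $\eta$ of a strictly monotone additive reward in $[0,1]$. The mixture satisfies Assumption 1. Under Gaussian noise, the law of $N$ plays changes by $O(\sqrt N\eta/\sigma)$ in total variation, and we let $\eta\to0$. Since we use random instances, we may take the learner to be deterministic.

**The first term.** Fix a known set $T$ of $k-1$ arms. Let $C$ be a uniform context for two arms outside $T$. The hypergeometric variable $|C\cap T|$ has mean and variance at most $k^2/n$. By Chebyshev's inequality, some value $i$ within $2k/\sqrt n$ of the mean has probability $\alpha\ge\Gamma/7$. For large $n$, the number $s=k-1-i$ satisfies

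$$k/5\le s\le1.01\,(k/n)(n-k-1).$$

Choose a uniform arm $x\notin T$ and a uniform $h$-set $H$ outside $T\cup\{x\}$. Set $F(S)=1$ if either

- $|S\cap T|>i$, or
- $|S\cap T|=i$ and $x\in S\subseteq T\cup\{x\}\cup H$.

Otherwise set $F(S)=0$. This reward is weakly monotone for the order $T\succ x\succ H\succ\text{rest}$. Its gap is $\alpha\beta(h)$, where

$$\beta(h)=\binom{h-1}s\Big/\binom{n-k-1}s.$$

At $h_0=\lceil3s/2\rceil$ we have $\beta(h_0)\le(1.52k/n)^s\le(k/n)^{s/3}\le\Delta$. At $h=n-k$ we have $\alpha\beta(h)=\alpha\ge2\Delta$. Between these values, consecutive terms have ratio at most $3$. So we can choose $h\ge h_0$ with $2\Delta\le\alpha\beta(h)\le6\Delta$.

At any fixed set, $F$ differs from $F_0(S)=\mathbf 1[|S\cap T|>i]$ with probability at most

$$\frac{s+1}{n-k+1}\cdot\frac{\binom hs}{\binom{n-k}s}\le\frac{2k}n\cdot3\beta(h)\le\frac{252\Delta}\varphi.$$

Apply a union bound to the $N$ sets that the learner plays against $F_0$. Its success probability is at most $252N\Delta/\varphi+1/(n-k+1)$. Thus $N=\Omega(\varphi/\Delta)$.

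**The second term.** Fix a set $V$ outside $T$ of size $m=\min\{n-k+1,\lfloor c_1n/(k\Delta^2)\rfloor\}$. Here $c_1$ is a small constant, and $c$ is small enough that $m\ge10$. Choose $x\in V$ uniformly, and let the $g_j$ be independent standard Gaussians. Give weight $a_j=12\Delta$ to arms in $T$, weight

$$a_j=\Delta g_j/\sqrt{\ln n}+8\Delta\,\mathbf 1[j=x]$$

to arms in $V$, and weight $0$ to the rest. Write $a(S)=\sum_{j\in S}a_j$. Let $F(S)$ be $\frac12+a(S)-12\Delta k^2/n$, clipped to $[0,1]$.

With probability $1-o(1)$, all $|g_j|\le2\sqrt{\ln n}$ and $|\sum_jg_j|\le\sqrt{m\ln n}$. Then $x$ is the $k$-th arm, and its weight exceeds the next by at least $4\Delta$. For a uniform context $C$ of these two arms, the mean and variance formulas for sampling without replacement give

$$\mathbb E\big(a(C)-12\Delta k^2/n\big)^2=O\big(\Delta^2(1+k^2/n+km/n)\big)=O(c^2+c_1).$$

So with probability at least $1/2$ neither completion of $C$ is clipped, and the gap is at least $2\Delta$.

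Now reveal $a(S)$ itself at each play. By Gram–Schmidt, the learner makes at most $N$ adaptive orthonormal measurements $v_r\in\mathbb R^V$. Given the past, measurement $r$ has law $\mathcal N(8\Delta v_r(x),\Delta^2/\ln n)$. Let $P_x$ be the law of the transcript, and $P_0$ its law without the planted term. Then

$$\frac1m\sum_x\mathrm{KL}(P_0\|P_x)=\frac{32\ln n}m\,\mathbb E_0\sum_r\|v_r\|^2\le\frac{32N\ln n}m.$$

By Pinsker's inequality, the success probability is at most $1/m+\sqrt{16N\ln n/m}$. Thus $N=\Omega(m/\log n)$. ∎

### A.3. Witnesses and Splits

**Conventions.** For a large constant $C$, put

$$L=\lceil C\log(n/\Delta)\rceil,\qquad\xi=\sigma\sqrt L,\qquad\lambda=8(L+2)\xi,\qquad\nu_0=\frac\Delta{\varphi L^3}.$$

"With high probability" (w.h.p.) means with failure probability $(n/\Delta)^{O(1)}e^{-\Omega(L)}$. We take union bounds over $(nL/\Delta)^{O(1)}$ such events without comment, and halt the algorithm if it exceeds its stated budget.

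A *query* plays a set once and stores the answer $\tilde F(S)$ for reuse. We may regard all answers as drawn in advance. W.h.p. no answer that is read has error above $\xi$. Replacing such answers by the true values, we treat $\tilde F$ as a fixed function with $|\tilde F-F|\le\xi$.

A *witness* for $(u,v)$ is a set $S$ with $u\in S$ and $v\notin S$. Its *margin* is $\tilde F(S)-\tilde F(S^{uv})$. A margin above $2\xi$ proves that $u\succ v$. A witness is *usable* if its margin is at least $\lambda$.

To *insert* a third arm $y$ into the witness, query $S-u+y$ if $y\notin S$, and $S+v-y$ if $y\in S$. In both cases we obtain witnesses for $(u,y)$ and $(y,v)$ whose margins add up to the original margin.

> **Algorithm 1: Split.** The input is a set of arms $A$, a subset $Z$, and a witness for a pair $(u,v)$ in $A$.
>
> 1. Put $Z'=Z\cup\{u,v\}$ and $Z^-=\{v\}$. Each $b\in Z^-$ carries a witness for $(u,b)$.
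> 2. Suppose inserting some $a\in Z'\setminus(Z^-\cup\{u\})$ into the witness of some $b\in Z^-$ gives $(a,b)$ a margin below $8\xi$. Then add $a$ to $Z^-$, with the resulting witness for $(u,a)$. Repeat while possible, and put $Z^+=Z'\setminus Z^-$.
> 3. Insert each $y\in A\setminus Z'$ into the witness of each $(a,b)\in Z^+\times Z^-$. Call $y$ high if, for every $b$, some $a$ gives $(y,b)$ a margin of at least $4\xi$.
> 4. Return $A^+=Z^+\cup\{\text{high arms}\}$ and $A^-=A\setminus A^+$.

**Lemma 6** *Suppose the input margin is at least $8|Z'|\xi$. Then there are arms $u'\succ v'$, consecutive in $Z'$, with $u\succeq u'$ and $v'\succeq v$, such that $A^+$ contains all arms of $A$ that are $\succeq u'$, and $A^-$ contains all that are $\preceq v'$. Split finds a witness for $(u',v')$ of margin at least $8\xi$, and uses $O(|Z'|^2(1+|A\setminus Z'|))$ queries.*

**Proof** Each addition in step 2 loses less than $8\xi$ of margin. So at the end, every pair in $Z^+\times Z^-$ has a witness of margin at least $8\xi$. Take $u'$ to be the worst arm of $Z^+$ and $v'$ the best arm of $Z^-$.

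A high arm is better than $v'$. If $y$ is not high, then for some $b$ and every $a$, the pair $(a,y)$ receives margin above $4\xi$. Hence $u'\succ y$. The query count is immediate. ∎

**Classes.** Fix $A$ with $m=|A|\ge200$, and take ranks within $A$. A *window* is a run of $\ell=\lfloor m/100\rfloor$ consecutive ranks. Let $Z$ consist of $L$ uniform samples from $A$. W.h.p. it meets every window, so the ranks of $u'$ and $v'$ differ by at most $\ell$. A split from a usable witness, with *height* $h=|A^+|$, then satisfies

$$\operatorname{rank}(y)\le h-\ell\Rightarrow y\in A^+,\qquad\operatorname{rank}(y)\ge h+\ell\Rightarrow y\in A^-.\tag{3}$$

The splits made so far partition $A$ into *classes* of arms that have never been separated. For a class, let $\mathrm{lo}$ be the largest height of a split that put it in $A^-$, or $0$ if there is none. Let $\mathrm{hi}$ be the smallest height of a split that put it in $A^+$, or $m$ if there is none. By (3),

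$$[\mathrm{lo}+\ell,\mathrm{hi}-\ell]\ \subseteq\ \{\text{ranks of the class}\}\ \subseteq\ (\mathrm{lo}-\ell,\mathrm{hi}+\ell).\tag{4}$$

A class is *wide* if $\mathrm{hi}-\mathrm{lo}\ge6\ell$, and *narrow* otherwise. A pair is *live* if both its arms lie in the same wide class. A pair that has died stays dead.

To *clear* a list of usable witnesses, repeatedly run Split on one chosen uniformly among those whose pair is live, until none remains.

**Lemma 7** *Clearing $e^{O(L)}$ witnesses takes $O(L)$ splits w.h.p.*

**Proof** Wide classes have at least $m/50$ arms. So there are at most $50$ at any time, and fewer than $50$ splits can ever divide a wide class into two wide parts.

Any other split, from a live pair $(u,v)$, makes one part of that pair's class narrow. By Lemma 6, it kills either all pairs of the class whose better arm is $\succeq u$, or all whose worse arm is $\preceq v$.

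Some class holds at least $1/50$ of the remaining witnesses. For at least half of these, each of the two alternatives removes at least a quarter of that class's witnesses. Apart from the exceptional splits, each step therefore removes a $1/200$ fraction of the list with probability at least $1/100$. A Chernoff bound finishes the proof. ∎

If $m<200$, take $Z=A$ and call a pair live until it is separated. All splits are then exact cuts of the order, and there are fewer than $200$ of them.

### A.4. Probes

A *ladder* is a matching in which the better arm of each pair is known. It is *good* if it has at most $2k$ pairs, of which $\Omega(k)$ straddle.

A *probe* $\omega=(\theta,S_0,\dots,S_g)$ is drawn as follows.

1. Draw $\theta\in[0,1]$ and a $k$-set $S$ uniformly. Keep each ladder pair independently with probability $1/2$.
2. In each of the $g$ kept pairs that $S$ splits, put the worse arm in the set. This gives $S_0$.
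3. Upgrade these pairs in uniformly random order to obtain $S_1,\dots,S_g$.

With the empty ladder, the probe is just $(\theta,S)$. A fixed binary search finds $i^*$ with $\tilde F(S_{i^*-1})\le\theta<\tilde F(S_{i^*})$, ignoring conditions on indices out of range. Its sequence of answers is the *label* $\tau(\omega)$. A label costs $O(\log n)$ queries.

Let $M$ be a matching that shares no arm with the ladder. For $D\subseteq M$, let $\omega^D$ be the probe obtained by applying the transpositions in $D$ to every set. It has the same law as $\omega$. A *trial* for $J\subseteq M$ is a probe together with a uniform subset $D\subseteq J$. It is *flagged* if $\tau(\omega)\ne\tau(\omega^D)$. Let $\nu(J)$ be the probability of this event.

Let $\chi(\omega)$ be the standard basis vector indexed by $\tau(\omega)$. For $I\subseteq M$, put

$$\chi_I(\omega)=2^{-|M|}\sum_{D\subseteq M}(-1)^{|I\cap D|}\chi(\omega^D),\qquad w_I=\mathbb E\|\chi_I\|^2.$$

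Then $\chi=\sum_I\chi_I$ and $\chi_I(\omega^D)=(-1)^{|I\cap D|}\chi_I(\omega)$. Invariance of the law makes these components orthogonal, so $\sum_Iw_I=1$ and

$$\nu(J)=\tfrac12\mathbb E\|\chi(\omega^D)-\chi(\omega)\|^2=\sum_{I\cap J\ne\emptyset}w_I.\tag{5}$$

In particular, $\nu$ is nondecreasing in $J$.

A probe is *sharp* for $e\in M$ if, for some $i$, one of $F(S_i),F(S_i^e)$ is above $\theta+\lambda$ and the other is below $\theta-\lambda$. Sharpness forces $\tau(\omega)\ne\tau(\omega^e)$. Otherwise both searches would end at the same $i^*$, so both values would exceed $\theta-\xi$ for $i\ge i^*$, and both would be at most $\theta+\xi$ for $i<i^*$.

**Lemma 8 (One Straddling Pair)** *Suppose $\mathbb E(G-2\lambda)_+\ge\Delta/2$. Use the empty ladder if $kp<L^4$, and a good ladder otherwise. For each straddling $e\in M$, a probe is sharp for $e$ with probability at least $2\nu_0$. Hence $\nu(J)\ge\nu_0$ whenever $e\in J$.*

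**Proof** Call $S$ *critical* if $k\in S$, $k+1\notin S$, $F(S)>\theta+\lambda$ and $F(S^{k,k+1})<\theta-\lambda$. A uniform set is critical with probability $p\,\mathbb E(G-2\lambda)_+\ge p\Delta/2$.

Let $e=(a,b)$ with $a$ top. By Lemma 1, the permutation $\pi=(a\ k)(b\ k{+}1)$ maps a probe containing a critical set to one that is sharp for $e$. If $kp<L^4$, then $p\Delta/2\ge2\nu_0$ and we are done.

Otherwise, condition on dropping the ladder pairs that contain $k$ or $k+1$. This event has probability at least $1/4$, and the conditional law is invariant under $\pi$.

W.h.p. the probe has $\Theta(kp)$ steps, of which $\Omega(kp)$ straddle. To see this, apply Chernoff bounds with each arm included independently with probability $k/n$, and then condition on $|S|=k$, which has probability at least $1/(n+1)$. Since the steps are in random order, w.h.p. every $L$ consecutive steps include a straddling one.

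Let $Y$ count the critical sets in the probe. Given $\theta$, the kept pairs and $S_0$, the set $S$ is uniform on a cube of $2^g$ sets. Each $S_i$ is uniform on level $i$ of that cube, which has at most $2^g/\sqrt g$ sets. Therefore

$$\mathbb EY\ge\mathbb E\big[\sqrt g\,\mathbf 1[S\text{ is critical}]\big]=\Omega\big(p\Delta\sqrt{kp}\big).$$

No straddling step lies between two critical sets $S_i$ and $S_{i'}$. Indeed, suppose that $i\le j<i'$ and $S_{j+1}=S_j-b'+a'$, with $a'\succ k$ and $k+1\succ b'$. Then $S_{j+1}^{k,k+1}$ arises from $S_j$ by upgrading $k$ to $a'$ and $b'$ to $k+1$. It follows that $F(S_{i'}^{k,k+1})\ge F(S_i)$, a contradiction.

So $Y\le L$ w.h.p., and $Y\le k+1$ always. Consequently

$$\mathbb P(Y>0)=\Omega\big(p\Delta\sqrt{kp}/L\big)=\Omega\big(\Delta/(\varphi L)\big),$$

which proves the first claim. The second follows from $\nu(\{e\})=\frac12\mathbb P(\tau(\omega)\ne\tau(\omega^e))$. ∎

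**Lemma 9 (Many Straddling Pairs)** *Suppose $kp\ge L^4$. Put $t=\lceil k/L^3\rceil$, and let $X$ be as in (1) for a uniform $S$.*

*(a) If a random variable $W\in[-1,1]$ has $\mathbb E[WX]\ge tp\Delta/2$, then $\mathbb P(W\ne0)\ge\nu_0$.*

*(b) If $\xi\le\Delta/4$, the ladder is empty, and $J$ contains $t$ straddling pairs, then $\nu(J)\ge\nu_0$.*

**Proof** (a) Since $tp\ge L$, w.h.p. $S$ splits at most $8tp$ of the pairs. Hoeffding's inequality then gives $|X|\le4\sqrt{tpL}$ w.h.p. Thus

$$tp\Delta/2\le4\sqrt{tpL}\,\mathbb P(W\ne0)+te^{-\Omega(L)}.$$

It follows that $\mathbb P(W\ne0)\ge\Delta\sqrt{kp}/(16L^2)\ge\nu_0$.

(b) Put $f(S)=\mathbf 1[\tilde F(S)>\theta]$ and $W=f(S)-f(S^D)$. Averaging over $D$ gives $\mathbb E[f(S^D)X(S)]=\mathbb E[f(S)X(S^D)]=0$. The average of $f$ over $\theta$ is within $\xi$ of $F$, and $\mathbb E|X|\le2tp$. By (2), $\mathbb E[WX]\ge tp(\Delta-2\xi)$, so (a) applies. ∎

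### A.5. Purging a Matching

To sample a *step* of a trial $(\omega,D)$, order $D$ at random and pick a uniform position. Let $e$ be the pair at that position, and let $\omega'$ be $\omega$ with the earlier pairs applied. The step is a *crossing* if $\tau(\omega')\ne\tau((\omega')^e)$. In that case, the first differing answer of the two searches gives a witness for $e$ whose two values enclose $\theta$.

> **Algorithm 2: Purge$(M,\varepsilon)$.** Let $K$ be a large constant times $L^2$. Repeat for $K$ rounds:
>
> 1. Let $J$ be the live pairs of $M$, and draw $\lceil2K/\varepsilon\rceil$ trials for $J$. If fewer than $K$ are flagged, stop.
> 2. Sample $8n$ independent steps from each of the first $K$ flagged trials.
> 3. Clear the usable witnesses given by the crossings.

**Lemma 10** *If $\varepsilon\ge\max\{\nu_0,1024nk\lambda\}$, then w.h.p. Purge uses $\tilde O(n+1/\varepsilon)$ queries and ends with $\nu(J)<\varepsilon$.*

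**Proof** The cost follows from Lemmas 6 and 7. Consider a round with $\nu:=\nu(J)\ge\varepsilon$. W.h.p. it does not stop. Let $J'$ be the live pairs at its end. We show that the round reduces the potential

$$\Phi(J)=\sum_Iw_IH_{|I\cap J|},\qquad H_j=1+\tfrac12+\dots+\tfrac1j.$$

*Step 1: the surviving pairs rarely cross.* The set $J'$ is determined by the sequence of witnesses that were split. W.h.p. this sequence has length at most $d=O(L)$. There are at most $(8nK+1)^d=e^{O(L^2)}$ choices for their indices.

Fix one choice. The resulting $J'$ is independent of at least $K-d$ of the flagged trials, and none of these may give a usable witness for a pair in $J'$. A union bound over the choices shows that, w.h.p., a fresh flagged trial gives such a witness with probability at most $1/32$.

An unusable crossing requires $\theta$ to lie within $\lambda$ of $\tilde F$ at one of at most $8n(k+1)$ sets. Before conditioning on the flag, these sets are independent of $\theta$. So a flagged trial has an unusable crossing among its sampled steps with probability at most $32nk\lambda/\nu\le1/32$.

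Let $\kappa(\omega,D)$ be the expected number of crossings by pairs of $J'$ along a random ordering of $D$. If $\kappa\ge1/8$, the $8n$ sampled steps include one with probability at least $1/2$. Hence

$$\mathbb P(\kappa\ge1/8\mid\text{flagged})\le1/8.\tag{6}$$

*Step 2: the surviving pairs carry a small share of $\nu$.* Put $U=\chi(\omega^D)-\chi(\omega)$, so that $\|U\|^2=2\cdot\mathbf 1[\text{flagged}]$. Let $V$ be the sum of the increments of $\chi$ at the steps in $J'$, averaged over all orderings of $D$. Then $\|V\|\le\sqrt2\,\kappa$.

The component $\chi_I$ changes sign exactly at the steps in $I\cap D$. For each $r$, the $r$-th such step lies in $J'$ with probability $\rho_I=|I\cap D\cap J'|/|I\cap D|$. Thus

$$U=-2\sum_{|I\cap D|\text{ odd}}\chi_I(\omega),\qquad V=-2\sum_{|I\cap D|\text{ odd}}\rho_I\,\chi_I(\omega).$$

Orthogonality gives $\mathbb E\|V\|^2\le\mathbb E\|U\|^2=2\nu$. Given its size, $I\cap D$ is a uniform subset of $I\cap J$. Therefore

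$$\mathbb E\langle U,V\rangle=2s,\qquad s:=\sum_{I\cap J\ne\emptyset}w_I\frac{|I\cap J'|}{|I\cap J|}.$$

The event $\kappa<1/8$ contributes at most $\nu/4$ to this expectation. By (6) and Cauchy–Schwarz, its complement contributes at most $\sqrt{2\nu}\sqrt{\nu/4}$. Hence $s\le\nu/2$.

*Step 3: the potential falls.* For $j\ge j'$ and $j\ge1$ we have $H_j-H_{j'}\ge1-j'/j$. Together with (5), this gives

$$\Phi(J)-\Phi(J')\ge\nu-s\ge\frac\nu2\ge\frac{\Phi(J)}{2H_n}.$$

Since $\nu\le\Phi\le H_n$, we reach $\nu<\varepsilon$ within $O(H_n\log(H_n/\nu_0))=O(L^2)$ rounds. ∎

### A.6. Proof of Theorem 3

By averaging $L^6$ plays per query, we may assume $\sigma\le\Delta/(n^2L^3)$, and by averaging $L^{12}$ we may assume $\sigma\le\Delta/(n^2L^6)$. We use the latter. Since $k\varphi\le n$, it gives $1024nk\lambda\le\nu_0$ and $\xi\le\lambda\le\Delta/4$. So Lemmas 8 to 10 apply with $\varepsilon=\nu_0$.

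> **Algorithm 3: Refine$(A)$.** Start with a single class. Draw $Z$ and $L$ uniform maximum matchings of $A$, and run Purge on each matching. If $|A|<200$, use every single pair as a matching instead.

Refine costs $\tilde O(n+\varphi/\Delta)$. For $|A|\ge200$, w.h.p.

$$\text{every arm has a partner in every window, in one of the matchings.}\tag{7}$$

When a good ladder is used, first colour its pairs at random with three colours. W.h.p. each colour class is a good ladder. Any pair of arms avoids some colour, so each matching divides into three parts, each purged with a ladder that shares no arm with it.

> **Algorithm 4: Select.** If $kp\ge L^4$, build a good ladder as described below. Otherwise use the empty ladder. Starting from $A=[n]$, repeatedly run Refine and remove the arms that it classifies.

**Classifying arms.** By Lemmas 8 and 10, Refine leaves no straddling pair of its matchings live. Let $j$ be the number of top arms in $A$, which is known from earlier phases. If $m<200$, the classes are intervals in a known order and none straddles, so we are done. Otherwise, use (4) as follows.

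- A wide class with $(\mathrm{lo}+\mathrm{hi})/2\le j$ contains the window $[\mathrm{lo}+\ell,\mathrm{lo}+2\ell)$, which consists of top arms. By (7), every member has a live pair into this window. So every member is top.
- Any other wide class contains the window $(\mathrm{hi}-2\ell,\mathrm{hi}-\ell]$ of bottom arms. So every member is bottom.
- A narrow class is top if $\mathrm{hi}+\ell\le j$, and bottom if $\mathrm{lo}-\ell\ge j$. Otherwise all its ranks are at distance less than $8\ell$ from $j$.

At most $16\ell\le m/4$ arms remain, so there are $O(\log n)$ phases.

**Building the ladder.** Here Refine uses the empty ladder. By Lemmas 9(b) and 10, each call leaves at most $L(t-1)\le k/L^2$ straddling pairs of its matchings live.

Start with $A=[n]$. While $m>4k$, run Refine and keep the arms with $\mathrm{hi}\le m/2-\ell$. Their ranks are below $m/2$. Pad them with other arms of $A$ to a set of size $\lceil m/2\rceil$, which becomes the new $A$.

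A discarded top arm has $\mathrm{lo}<m/4+\ell$ and $\mathrm{hi}>m/2-\ell$. Its class is therefore wide and contains a window of bottom arms. By (7), it lies in a live straddling pair. So at most $k/L$ top arms are lost in total. We reach $2k\le m\le4k$, with a number $j\in[m/8,m/2]$ of top arms.

Run Refine once more. Some split must have $|h-j|<3\ell$. Otherwise, by (3), the ranks in $(j-\ell,j+\ell]$ would share a wide class, and (7) would give $\ell>k/L^2$ live straddling pairs. This split has found a witness of margin at least $8\xi$ for a pair $(u',v')$ whose ranks are within $4\ell$ of $j$. At least $m/12$ top arms are $\succeq u'$, and at least $m/3$ bottom arms are $\preceq v'$.

Draw a fresh uniform maximum matching of $A$. Exposing the partners of $\lfloor m/24\rfloor$ of those top arms in turn shows that w.h.p. $\Omega(k)$ pairs join the two groups.

Take each matching pair $(a,b)$, in both orders, and each witness for a pair $(u,v)\in Z^+\times Z^-$ from the splits of this last call. If $a\ne v$ and $b\ne u$, apply $(a\,u)(b\,v)$ to the witness. Put $(a,b)$ in the ladder if some resulting margin is at least $4\xi$. Every admitted pair is correctly ordered. By Lemma 1, every pair joining the two groups is admitted. The ladder is good, and this last step costs $\tilde O(n)$.

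This proves $Q=\tilde O(n+\varphi/\Delta)$.

**Large gaps.** Alternatively, play uniform sets and score each arm by the total reward of the plays that contain it. For a straddling pair, each play adds to the score difference a variable with mean at least $p\Delta$. That variable is zero except with probability $2p$, and is $O(1)$-sub-Gaussian given that the pair is split. By Bernstein's inequality, $O(\log n/(p\Delta^2))$ plays order all straddling pairs correctly with probability at least $2/3$. Using the cheaper method proves the theorem. ∎

### A.7. Proof of Theorem 4

Put $\Lambda=20nk\lambda=\tilde O(n^2\sigma)$. Since $\mathbb EG\ge\Delta$, at least one of the following holds:

$$\text{(small jumps)}\quad\mathbb E\min\{G,2\Lambda\}\ge\Delta/2,\qquad\text{(large jumps)}\quad\mathbb E(G-2\Lambda)_+\ge\Delta/2.$$

The classification in Appendix A.6 needs only that no straddling pair of the matchings remains live. We give a procedure for each case, and run both on every matching. Their cost bounds hold in either case.

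**Small jumps.** For each pair, draw a list of $\lceil L\Lambda/\Delta\rceil$ uniform contexts. By Lemma 1 and a Chernoff bound for the truncated jumps, w.h.p. every straddling pair has average jump at least $\Delta/4$ on its list.

Treat each list as one witness. Insert arms set by set, and take as its values the averages over the list. Each average can be measured w.h.p. to within $\xi'=\Delta/(100(L+2))$, using $\tilde O(1+\Lambda/\Delta+\sigma^2/\Delta^2)$ fresh plays.

Margins still add under insertion, and a margin above $2\xi'$ still proves the order. So Lemmas 6 and 7 hold with $\xi'$ in place of $\xi$, and every straddling pair has a usable witness. Clearing the usable witnesses kills all these pairs, at a total cost of $\tilde O(n+n^3\sigma/\Delta+n\sigma^2/\Delta^2)$.

**Large jumps, given the ladder of Lemma 8.** Run Purge with $\varepsilon=\max\{\nu_0,1024nk\lambda\}$. Then draw $\lceil L/\nu_0\rceil$ further trials for the remaining live set $J$. In each flagged trial, query $S_i$ and $S_i^e$ for all $i$ and all $e\in J$. Clear the usable witnesses found.

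Suppose $\omega$ is sharp for $e$. Then so is $\omega^e$, and their labels differ. Applying a uniform $D\subseteq J$ to either probe gives the same distribution, so their flagging probabilities sum to at least $1$. By Lemma 8, for each straddling $e\in J$, a trial is both flagged and sharp for $e$ with probability at least $\nu_0$. So w.h.p. every such pair gets a usable witness and is killed.

Since $\nu(J)<\varepsilon$, w.h.p. only $\tilde O(1+nk\sigma\varphi/\Delta)$ of the further trials are flagged. Each costs $O(nk)$ queries. As $k^2\varphi\le n^{3/2}$, the total cost is $\tilde O(\varphi/\Delta+n^2+n^{7/2}\sigma/\Delta)$.

**Large jumps, building the ladder.** Suppose $kp\ge L^4$. Maintain an interval $A$ of the true order, initially $[n]$. An *$A$-resample* of $S$ is its image under a uniform permutation of $A$.

Call it an *alarm* if $\tilde F$ differs by at least $8nk\lambda$ between a set and an $A$-resample of it. The two sets are joined by at most $k$ swaps inside $A$, and one of these has margin at least $8n\xi$. On each alarm, run Split from that witness with $Z=A$. This gives an exact cut of the order in $O(n^2)$ queries.

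If the number of arms above the cut lies in $(k/2,3k/2)$, stop and match $\lfloor k/2\rfloor$ random arms above it to random arms below it. At least $2/3$ of the arms above are top, and at least $2/3$ of those below are bottom. So this ladder is good w.h.p. Otherwise, replace $A$ by the side containing rank $k$.

To produce alarms, draw $\lceil L/\nu_0\rceil$ uniform sets in turn, and compare each with one $A$-resample. Store the set if it raises an alarm. After every alarm, compare each stored set with $L$ fresh resamples for the new $A$, restarting this pass at any new alarm. There are at most $n$ alarms, so the cost is $\tilde O(\varphi/\Delta+n^3)$. If the procedure ends without stopping, use the empty ladder.

We show that with large jumps it stops w.h.p. Fix an interval $A'$ containing all ranks in $(k/2,3k/2]$, and define $X$ from $t$ straddling pairs inside it. Let $\mu(S)$ be the lower median of $F$ over the $A'$-resamples of $S$, and put

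$$W(S)=\operatorname{sign}\big(F(S)-\mu(S)\big)\,\big(|F(S)-\mu(S)|-\Lambda\big)_+.$$

An upgrade inside $A'$ preserves $\mu$. If it raises $F$ by $z$, it raises $W$ by at least $(z-2\Lambda)_+$. So $\mathbb E[WX]\ge tp\Delta/2$ by Lemma 1, and $\mathbb P(W\ne0)\ge\nu_0$ by Lemma 9(a).

For an $A'$-resample $S'$ of $S$, put $q(S)=\mathbb P(|F(S)-F(S')|>\Lambda\mid S)$. By the definition of a median, $\mathbb Eq(S)\ge\nu_0/2$.

Suppose the current $A$ contains $A'$, and let $S''$ be an $A$-resample of $S$. The law of $(S,S',S'')$ is symmetric in $S$ and $S'$. If $F(S)$ and $F(S')$ differ by more than $\Lambda$, one of them differs from $F(S'')$ by more than $\Lambda/2$, which is enough for an alarm. Hence

$$\mathbb E\big[q(S)\,\mathbf 1[S\text{ is stored}]\ \big|\ \text{past}\big]\ge\nu_0/4.$$

Apply the Chernoff bound for adapted $[0,1]$-valued variables, with a union bound over the at most $n^2$ intervals $A'$. W.h.p., if the procedure never stops, the final interval has $\sum_{S\text{ stored}}q(S)\ge1$. But a pass in such a state raises no alarm with probability at most $e^{-L}$, and the last pass raised none. So the procedure stops w.h.p.

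Finally, add the costs and use $n^{7/2}\sigma/\Delta\le n^6+n\sigma^2/\Delta^2$. ∎
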